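# Quantifying the Slowdown of Gossip over Unreliable Links: The Sharp Constant $e$ for Node-to-Node Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Huang and Dai proposed link failures as a way to hide the source of a gossip. They conjectured that a fail probability $f$ multiplies the mean spreading time of synchronous push gossip by $1/(1-f)$. We prove that, in every network, the mean time to reach a given node is multiplied by a factor between $1/\ln(1+e(1-f))$ and $1/(1-f)$. For $f$ sufficiently close to 1 we determine the infimum of this factor exactly; it is $\frac{1}{e(1-f)}+\frac12+O(1-f)$. Consequently, synchronous push takes on average at most $e$ times as long as asynchronous push to reach a node, and $e$ is optimal. The same bounds hold asymptotically for informing all $n$ nodes when this takes much longer than $\ln n$ without failures, although there the lower bound is shown to be tight only for directed networks. Finally, suppose each call is reported to an attacker with probability $\alpha(1-f)$, independently of its delivery. Then the best differential privacy tolerance in large networks, at a fixed privacy loss, tends to $\alpha/(1+\alpha f)$.

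**Index Terms**—gossip protocol, transmission failures, spreading time, differential privacy

## I. INTRODUCTION

Gossip protocols spread information through random local calls, and this randomness gives the source some anonymity. Bellet, Guerraoui and Hendrikx [1] measured it by differential privacy in the complete network. Huang and Dai [2] treated general networks, and later work extended their study [3] or considered other attackers [4].

One proposal of [2] is to use noise for protection. If calls and sensor reports both fail with probability $f$, the leading term of their privacy lower bound drops from $\alpha$ to $\alpha(1-f)$. Their Conjecture 1 gives the price: synchronous standard gossip should slow down by the factor $1/(1-f)$. This is exact in the asynchronous setting, where failures only rescale time.

Several earlier results bear on the conjecture. Write $p=1-f$. In the complete network the spreading time is asymptotic to $\log_{1+p}n+p^{-1}\ln n$ [5], and this extends to almost regular strong expanders [6]. This is about 82% of the conjectured value when $f$ is near 1, so the conjecture cannot be an identity. For arbitrary graphs, Elsässer and Sauerwald [7] bounded the slowdown of the high-probability spreading time by $6/p$. Sauerwald [8] compared synchronous and asynchronous push up to constant factors. For push-pull, the two time models can differ polynomially [9].

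We know of no earlier determination of how far below the conjectured value the slowdown can fall, or of the best constant between the two time models for push. This work makes three contributions:

1) In every network, failures multiply the mean time to reach a node by at least $1/\ln(1+ep)>1/(ep)$ and at most $1/p$. For $f$ close to 1, we find the exact infimum and approach it by simple undirected graphs. This gives the sharp constant $e$ between synchronous and asynchronous delivery times.

2) For the time to inform all nodes, the conjecture holds within explicit absolute constants. When the failure-free time is much larger than $\ln n$, the bounds in 1) hold asymptotically. Directed networks show that $1/e$ is optimal there. For undirected graphs we only place the constant between $1/e$ and $0.52$.

3) When reports are independent of deliveries, the term $\alpha(1-f)$ in the privacy bound of [2] can be raised to $\alpha/(1+\alpha f)$. This is asymptotically tight in complete networks.

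The main tool is a coupling in which the failure-free process makes the successful calls of the unreliable process in a different order. The order depends on all future failures but not on the targets of the calls, so the targets keep their distribution.

Section II formulates the problem and Section III gives the model. Section IV contains the results and proofs. Section V concludes.

## II. PROBLEM FORMULATION

A *network* consists of a set $V$ of $n\ge2$ nodes, a stochastic matrix $Q$ on $V$, and a source $s$ from which every node is reachable. A call by $u$ goes to $v$ with probability $Q(u,v)$. The network is *simple* if $Q$ chooses a uniform neighbor in a connected simple undirected graph, as in [2].

For $f\in[0,1)$, let $\tau_f(v)$ be the round in which synchronous standard gossip informs $v$, and let $T_f=\max_v\tau_f(v)$. The conjecture of [2] reads $\mathbb ET_f=\mathbb ET_0/p$.

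**Definition 1:** The *minimal slowdown* $\sigma(f)$ is the infimum of $\mathbb E\tau_f(v)/\mathbb E\tau_0(v)$ over all simple networks and all $v\ne s$.

The results are expressed through

$$\kappa_\theta(p)=\frac{\ln(1+pe^\theta)}{\theta},\qquad \gamma(p)=\inf_{\theta>0}\kappa_\theta(p),\qquad \eta=\sqrt{\frac{\ln n}{\mathbb ET_0}}. \tag{1}$$

The informed set at most doubles in a round, so $n\le2^{T_0}$ and $\eta<1$.

## III. SYSTEM MODEL

### A. Gossip Protocol

In standard gossip, all informed nodes keep calling. Each call independently succeeds with probability $p$, and a successful call informs its target. We give each node $u$ a *list* $\xi_{u,1},\xi_{u,2},\dots$ of samples from $Q(u,\cdot)$, all independent. Unless stated otherwise, the $r$th successful call of $u$ goes to $\xi_{u,r}$.

### B. Time Model

In the synchronous setting, a node calls once per round, starting in the round after it is informed. In the asynchronous setting, it calls at the points of a rate 1 Poisson process. The failure-free asynchronous times are denoted by $\tau_{as}(v)$ and $T_{as}$.

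### C. Observation Model

For the privacy result, a *protocol* is any rule that chooses informed callers from the history of calls and their outcomes, and informs everyone almost surely. Fix $\alpha\in(0,1)$. Each attempted call has its sender reported to the attacker with probability $\alpha p$, independently of everything else. This is how we read the wireless model of [2]. The attacker sees the reports in order, and in the synchronous setting also sees their rounds. Calls within a round are ordered by node label.

### D. Differential Privacy and Prediction Uncertainty

Let $\Pr_i$ be the law of the attacker's view when the source is $i$. A protocol is $(\epsilon,\delta)$-differentially private if $\Pr_i(S)\le e^\epsilon\Pr_j(S)+\delta$ for all $i,j$ and events $S$. It has $c$-prediction uncertainty if $\sum_{j\ne i}\Pr_j(S)\ge c\Pr_i(S)$ for all $i$ and $S$ [1], [2].

## IV. MAIN RESULTS

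We need four lemmas. The first is a standard argument that follows the failure-free routes, and it gives the upper bounds.

**Lemma 1:** Let every informed node work through its list, waiting an independent copy of $W$ before each call. Suppose $\mathbb EW=1$ and $\mathbb Ee^{aW}\le1/(1-a)$ for $0<a<1$. The resulting times satisfy

$$\mathbb E\tau_W(v)\le\mathbb E\tau_0(v),\qquad \mathbb ET_W\le\min\{2.68,\ 1+2.5\eta\}\,\mathbb ET_0 .$$

This applies to $(\tau_{as},T_{as})$ and to $(p\tau_f,pT_f)$.

**Proof:** Condition on the lists and follow the route that informs $v$ in the failure-free synchronous run. This bounds $\tau_W(v)$ by a sum of $\tau_0(v)\le T_0$ independent copies of $W$, which proves the first claim. Jensen's inequality applied to $e^{aT_W}\le\sum_ve^{a\tau_W(v)}$ gives

$$\mathbb E[T_W\mid\xi]\le\frac{\ln n-T_0\ln(1-a)}{a}.$$

For $a=5/8$, this is at most $\frac85\ln\frac{16}3\cdot T_0<2.68\,T_0$. For $a=\eta/2$, use $-\ln(1-a)\le a+a^2$ and take expectations.

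The exponential law satisfies the hypothesis. So does $W=pG$ with $G$ geometric of mean $1/p$, since $\mathbb Ee^{apG}=p/(e^{-ap}-1+p)\le1/(1-a)$. ∎

The next lemma controls the cost of reordering the calls of one node.

**Lemma 2:** There is an absolute constant $\theta_0>1$ with the following property. Let $\theta\in[1,\theta_0]$, $p\in(0,1]$ and $\kappa=\kappa_\theta(p)$. Let $B_1,B_2,\dots\ge0$ be i.i.d. with $\mathbb Ee^{\theta B_1}<\infty$. Keep each index $j$ independently with probability $p$, and sort the kept values $B_j-\kappa j$ as $z_0\ge z_1\ge\cdots$. Put

$$A_m=\frac1{m+1}\sum_{i=0}^m(z_i+i),\qquad R=\max\Big\{\max_{0\le m<30}A_m,\ \sup_{m\ge30}(z_m+m)\Big\}. \tag{2}$$

Then $\mathbb Ee^{\theta(1+R)}\le\mathbb Ee^{\theta B_1}$.

**Proof:** Let $\lambda=e^\theta$, so that $e^{\theta\kappa}=1+p\lambda$. The sum of $e^{\theta(B_j-\kappa j)}$ over kept indices has finite mean $\mathbb Ee^{\theta B_1}/\lambda$, so the values can be sorted almost surely. With $y_m=\mathbb Ee^{\theta z_m}$,

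$$\sum_{m\ge0}y_m=\mathbb Ee^{\theta B_1}/\lambda. \tag{3}$$

Add $\kappa$ to all the values. Those with $j\ge2$ now form a copy of the original family. Independently, with probability $p$, index 1 inserts one more value, which moves each of the others down by at most one place. Hence $(1+p\lambda)y_{m+1}\le(1-p)y_{m+1}+py_m$, that is,

$$y_{m+1}\le y_m/(1+\lambda). \tag{4}$$

Set $c_m=m^m/(m+1)^{m+1}$ for $1\le m<30$, and $c_m=1$ for $m\ge30$. We use the weighted AM–GM inequality, as in the classical proof of Carleman's inequality [10]. It gives $a^{m/(m+1)}b^{1/(m+1)}\le a+c_mb$ for $a,b\ge0$. Thus $e^{\theta A_m}\le e^{\theta A_{m-1}}+c_m\lambda^me^{\theta z_m}$, and therefore

$$e^{\theta R}\le e^{\theta z_0}+\sum_{m\ge1}c_m\lambda^me^{\theta z_m}.$$

We have $c_m\lambda^m\ge1$ for $m\ge2$, because $4e^2/27>1$ and $c_me^m\ge e^{m-1}/(m+1)>1$ for $m\ge3$. So (4) can be applied to every term with $m\ge2$ below:

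$$\mathbb Ee^{\theta R}-\sum_{m\ge0}y_m\le\sum_{m\ge1}(c_m\lambda^m-1)y_m\le(1+\lambda)y_1\Big[\sum_{m\ge1}c_m\Big(\frac{\lambda}{1+\lambda}\Big)^m-\frac1\lambda\Big]. \tag{5}$$

Take $\lambda=e$ and $x=e/(1+e)$. The first eight terms $c_mx^m$ are at most

$$0.1828,\ 0.0792,\ 0.0413,\ 0.0234,\ 0.0140,\ 0.0087,\ 0.0055,\ 0.0036,$$

which sum to $0.3585$. The terms with $9\le m<30$ total at most $c_9x^9/(1-x)<0.0086$. The rest total $x^{30}/(1-x)<0.0004$. The series is therefore below $0.3675<1/e$.

So the bracket in (5) is negative at $\theta=1$, and by continuity on some interval $[1,\theta_0]$. Eq. (3) completes the proof. ∎

**Lemma 3:** For every network, $\theta\in[1,\theta_0]$ and $\kappa=\kappa_\theta(p)$,

$$\mathbb E\tau_0(v)\le\kappa\,\mathbb E\tau_f(v)+\ln n, \tag{6}$$

$$\mathbb ET_0\le\Lambda+21\sqrt{\Lambda\ln n},\quad\text{where }\Lambda=\kappa\,\mathbb ET_f+\ln n. \tag{7}$$

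**Proof:** *Step 1: a tree of success times.* Define a random tree $\mathcal T$ of particles, without reference to $Q$. The root $o$ is born at time 0. A particle $x$ born at time $t(x)$ has a child at each later integer time independently with probability $p$.

Put $B(x)=0$ at depth $n-1$. At smaller depths, give each child $x'$ of $x$ the score $B(x')-\kappa(t(x')-t(x))$. Compute $R(x)$ from these scores by (2), and put $B(x)=\max\{0,1+R(x)\}$.

The subtrees of the children are i.i.d. and independent of their birth times. By Lemma 2, $\mathbb Ee^{\theta B}$ increases by at most 1 per level toward the root. Hence $\mathbb Ee^{\theta B(o)}\le n$, and $\mathbb EB(o)\le\ln n$.

*Step 2: ranking the children.* Let $x$ have depth less than $n-1$, and let its children $x_0,x_1,\dots$ have scores $z_0\ge z_1\ge\cdots$. The numbers $h_i=1+R(x)-z_i$ are nondecreasing. By (2), $h_i\ge i+1$ for $i\ge30$, and any $k$ of $h_0,\dots,h_{29}$ sum to at least $1+\dots+k$.

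For $i\ge30$, give $x_i$ the rank $r(x_i)=i+1$. For the other children, consider any weights $w_0,\dots,w_{29}\ge0$ and assign the ranks $1,\dots,30$ in order of decreasing weight. The weight vector is a nonnegative combination of the indicators of its $k$ largest coordinates, $1\le k\le30$. Hence $\sum_iw_ir(x_i)\le\sum_iw_ih_i$.

By the minimax theorem, some *random* assignment of these 30 ranks has $\mathbb Er(x_i)\le h_i$ for every $i$. (This is a form of Rado's theorem [11].) Take the lexicographically first such distribution, and draw from it independently for different particles, given $\mathcal T$. Children of deeper particles are ranked by birth time.

We now have $\mathbb E[r(x_i)\mid\mathcal T]\le B(x)-B(x_i)+\kappa(t(x_i)-t(x))$. Let $L(x)$ be the sum of the ranks along the line of descent from $o$ to $x$. Telescoping gives, at every depth up to $n-1$,

$$\mathbb E[L(x)\mid\mathcal T]\le B(o)+\kappa\,t(x). \tag{8}$$

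*Step 3: the coupling.* Draw the lists $\xi$ independently of $(\mathcal T,r)$. Let the root *own* $s$. Examine the other particles in order of birth, breaking ties lexicographically by the birth times of their ancestors. If the parent of $x$ owns a node $u$, then $x$ reads $\xi_{u,r(x)}$, and becomes the owner of that node if it has no owner yet. If the parent owns nothing, $x$ is ignored.

Given $(\mathcal T,r)$, each reading uses an unread list entry selected by the earlier readings. It therefore has conditional law $Q(u,\cdot)$, exactly as if a fresh target were drawn. This has two consequences.

First, the conditional law of the readings does not depend on $r$. So, given $\mathcal T$, the ranks are independent of the readings.

Second, with fresh targets, whether $x$ is an owner is settled by time $t(x)$. Each owner then makes a successful call with probability $p$ in every later round, independently. So the owned nodes evolve as standard gossip with fail probability $f$, and the owner $x_v$ of $v$ has $t(x_v)=\tau_f(v)$. Its ancestors own distinct nodes, so its depth is at most $n-1$.

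Now run failure-free gossip on the same lists in their natural order. Node $u$ calls $\xi_{u,r}$ exactly $r$ rounds after being informed. Induction along the line of descent gives

$$\tau_0(v)\le L(x_v).$$

Condition on $\mathcal T$ and the readings. This fixes every $x_v$ and leaves the law of the ranks unchanged, so (8) proves (6).

Under the same conditioning, each $L(x_v)$ is a sum of independent ranks, and its mean is at most $\Lambda'=B(o)+\kappa T_f$. Each rank is at least 1, so there are at most $\Lambda'$ terms. Each lies in an interval of length at most 29. Hoeffding's lemma bounds the conditional mean of $\max_vL(x_v)$ by $\Lambda'+29\sqrt{\Lambda'\ln n/2}$. Jensen's inequality gives (7). ∎

For the examples we use a case of the Hammersley–Kingman–Biggins theorem; see [12].

**Lemma 4:** Let $q\in\{\frac12,1\}$, and start with one particle at $0\in\mathbb Z$. In each round every particle stays in place and, independently with probability $p$, creates a new particle. The new particle is one step to its right with probability $q$, and one step to its left otherwise. The rightmost position $M_t\in[0,t]$ satisfies, almost surely and hence in mean,

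$$\frac{M_t}{t}\to w_q(p):=\inf_{\theta>0}\frac{\ln\big(1+p(qe^\theta+(1-q)e^{-\theta})\big)}{\theta}.$$

In particular, $w_1=\gamma$.

### A. Delivery Time in General Networks

**Theorem 1:** For every network, $v\ne s$ and $f\in[0,1)$,

$$\frac1{\ln(1+ep)}\le\frac{\mathbb E\tau_f(v)}{\mathbb E\tau_0(v)}\le\frac1p. \tag{9}$$

There is an absolute constant $f_0<1$ such that, for $f\ge f_0$, the lower bound improves to $1/\gamma(p)$.

**Proof:** The upper bound is Lemma 1. For the lower bound, join $m$ copies of the network in series. Identify $v$ in each copy with $s$ in the next, let the merged node call as that $s$ does, and delete unreachable nodes. With or without failures, the mean time to reach the last $v$ is $m$ times the original one. By (6),

$$m\,\mathbb E\tau_0(v)\le m\,\kappa_\theta(p)\,\mathbb E\tau_f(v)+\ln(mn).$$

Letting $m\to\infty$ gives $\mathbb E\tau_0(v)\le\kappa_\theta(p)\mathbb E\tau_f(v)$ for all $\theta\in[1,\theta_0]$. The case $\theta=1$ is (9).

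It remains to locate the minimizer in (1). The function $h(\theta)=\ln(1+pe^\theta)$ is convex, so $\theta h'-h$ is increasing. This expression has the sign of the derivative of $h/\theta$. With $u=pe^\theta$, it equals $\theta u/(1+u)-\ln(1+u)$, which is negative at $\theta=1$ and positive when $\theta\ge1+u$. For $p\le1/8$ the minimizer therefore lies in $(1,1+8p)$, which is inside $[1,\theta_0]$ for small $p$. ∎

**Theorem 2:** The upper bound in (9) is an equality on every tree. For every $f\in(0,1)$, we have $\sigma(f)\le1/\gamma(p)$. Consequently, for $f\ge f_0$,

$$\sigma(f)=\frac1{\gamma(1-f)}=\frac1{e(1-f)}+\frac12+O(1-f). \tag{10}$$

**Proof:** On a tree, $\mathbb E\tau_f(v)$ is the sum of $\deg(u)/p$ over the nodes $u\ne v$ of the path from $s$ to $v$.

For the second claim, take the complete $d$-ary tree of depth $k$ rooted at $s$, and join all its leaves to a new node $v$. Then $\tau_0(v)>k$. Until depth $k$ is reached, gossip behaves as on the infinite $d$-ary tree, so we study it there.

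Let every node draw a call in every round, with effect only if the node is informed. Divide time into blocks of $\ell$ rounds. Each block has an informed *leader*, initially $s$. Within a block, follow only the chains of successful calls that start at the leader. They form a fresh gossip run, and a deepest node of this run is the next leader.

Such a run makes fewer than $2^\ell$ calls. With probability $1-O_\ell(1/d)$, all of them go to children that are new to the run. Its depths can therefore be coupled, with that probability, to the process of Lemma 4 with $q=1$.

Fix $0<w<\gamma(p)$. Choose $\ell$ and then $d$ so large that the leader gains at least $w\ell$ levels per block in conditional expectation. The gains lie in $[0,\ell]$, so by optional stopping depth $k$ is reached within $(k+\ell)/w$ rounds on average. An informed leaf has degree 2 and reaches $v$ in $2/p$ further rounds on average. Letting $k\to\infty$ and then $w\uparrow\gamma(p)$ gives $\sigma(f)\le1/\gamma(p)$.

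Theorem 1 gives equality for $f\ge f_0$. The minimizer in (1) is $1+O(p)$, and $e^\theta/\theta=e+O((\theta-1)^2)$. Hence $\gamma(p)=ep-e^2p^2/2+O(p^3)$, which gives the expansion. ∎

**Remark 1:** The threshold $f_0$ supplied by the proof is very close to 1, but the two bounds are close well before it. They give $1.92\le\sigma(3/4)\le2$ and $4.15\le\sigma(0.9)\le4.2$. The corresponding values of $1/(1-f)$ are 4 and 10.

**Corollary 1:** In every network,

$$\mathbb E\tau_{as}(v)\le\mathbb E\tau_0(v)\le e\,\mathbb E\tau_{as}(v).$$

The constant $e$ cannot be lowered, even for simple networks.

**Proof:** The first inequality is Lemma 1. For the second, let $0<f<1$ and couple each exponential waiting time $W$ with the geometric time $G=\lceil W/\ln(1/f)\rceil$. Then $pG\le W+p$. Asynchronous calls occur at total rate at most $n$, so on average at most $n\,\mathbb E\tau_{as}(v)$ are made by time $\tau_{as}(v)$. Following the asynchronous route to $v$ gives

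$$p\,\mathbb E\tau_f(v)\le(1+pn)\,\mathbb E\tau_{as}(v).$$

Combine this with $\mathbb E\tau_0(v)\le ep\,\mathbb E\tau_f(v)$ and let $p\to0$.

For optimality, apply Lemma 1 to the matrix $fI+pQ$. This gives $\mathbb E\tau_{as}(v)\le p\,\mathbb E\tau_f(v)$. By (10), $p\,\sigma(f)\to1/e$. ∎

### B. Spreading Time in General Networks

**Theorem 3:** For every network and $f\in[0,1)$,

$$\frac1{4.32\,p}\le\frac{\mathbb ET_f}{\mathbb ET_0}\le\frac{2.68}{p}, \tag{11}$$

$$\frac{1-31\eta}{\ln(1+ep)}\le\frac{\mathbb ET_f}{\mathbb ET_0}\le\frac{1+2.5\eta}{p}. \tag{12}$$

For $f\ge f_0$, the term $\ln(1+ep)$ can be replaced by $\gamma(p)$.

**Proof:** Both upper bounds are Lemma 1. For the lower bound in (12), let $\kappa$ be $\ln(1+ep)$ or $\gamma(p)$ as appropriate. We may assume $\kappa\mathbb ET_f\le\mathbb ET_0$. Then $\Lambda\le2\mathbb ET_0$ in (7), and

$$\mathbb ET_0\le\kappa\mathbb ET_f+(\eta^2+21\sqrt2\,\eta)\mathbb ET_0\le\kappa\mathbb ET_f+31\eta\,\mathbb ET_0 .$$

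For the lower bound in (11), use the lists in their natural order in both runs. In the unreliable run, give the source a counter equal to 0. A successful call increases the caller's counter by 1. A newly informed node copies the updated counter of one node that informed it. By induction, the initial counter of $v$ is at least $\tau_0(v)$.

Let $\Phi_t$ be the sum of $\exp(\frac34\cdot\text{counter})$ over the informed nodes after round $t$, and let $a=2e^{3/4}-1$. In conditional expectation, one round multiplies $\Phi_t$ by at most $1+ap$. So $\ln\Phi_t-apt$ is a supermartingale with bounded increments. Stopping it at $T_f$ gives $\frac34\mathbb ET_0\le ap\,\mathbb ET_f$, and $4a/3<4.32$. ∎

**Theorem 4:** For every $f\in(0,1)$ there are directed graphs, with uniformly chosen out-neighbors, for which

$$\eta\to0\quad\text{and}\quad\limsup\mathbb ET_f/\mathbb ET_0\le1/\gamma(p).$$

For every $f$ sufficiently close to 1 there are regular simple networks for which $\eta\to0$ and $\limsup\mathbb ET_f/\mathbb ET_0<0.52/p$.

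**Proof:** Arrange $2k$ layers of $N$ nodes in a ring. A node calls a uniform node of the next layer with probability $q\in\{\frac12,1\}$, and of the previous layer otherwise. For $q=\frac12$ this is a regular simple network. The farthest layer is at distance $D=k$ if $q=\frac12$, and $D=2k-1$ if $q=1$.

Assign to each informed node the signed displacement $X$ of a route that informed it. Without failures, the mean of $\sum e^{\theta X}$ grows by a factor of at most $1+qe^\theta+(1-q)e^{-\theta}$ per round. Markov's inequality, used in both directions if $q=\frac12$, gives $\mathbb ET_0\ge(1-o(1))D/w_q(1)$ as $k\to\infty$. In particular, $\eta\to0$ for fixed $N$.

With failures, use the leaders from the proof of Theorem 2, now chosen by displacement. A block agrees with the process of Lemma 4 unless a call hits a node already involved in that block. This has probability $O_\ell(1/N)$. For $0<w<w_q(p)$, we can thus fix $\ell$ and $N$ so that the gains are i.i.d. in $[0,\ell]$ with mean at least $w\ell$.

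By the renewal theorem, the time for the leader to advance $D$ layers, divided by $D$, converges in $L^1$ to a constant at most $1/w$. If $q=\frac12$, run a second leader backward; the same convergence holds for the larger of the two times.

At that point every layer contains an informed node. Each remaining node is then informed with probability at least $p/(2N)$ per round. Completion takes $O(Np^{-1}\ln(kN))=o(k)$ further rounds on average. A diagonal choice of parameters gives

$$\limsup\mathbb ET_f/\mathbb ET_0\le w_q(1)/w_q(p).$$

For $q=1$ this is $1/\gamma(p)$. For $q=\frac12$, we have $w_{1/2}(1)\le\frac12\ln(1+\cosh2)<0.781$. The function $h=\ln(1+p\cosh\theta)$ is convex, and $\theta h'-h>0$ at $\theta=2$ for small $p$. So the minimizer of $h/\theta$ lies in $(0,2)$, and $w_{1/2}(p)/p\to\min_{\theta>0}\cosh\theta/\theta>1.508$ as $p\to0$. Finally, $0.781/1.508<0.52$. ∎

**Remark 2:** When $\mathbb ET_0\gg\ln n$, the conjectured time is an asymptotically valid upper bound, and a path started at one end attains it. It can overestimate by a factor approaching $e$, and by no more.

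The constants in (11) are the familiar ones for the height and saturation level of random binary search trees, and $e$ is the height constant of random recursive trees [13]. Height alone counts only the hops of a route. Lemma 3 shows that, after reordering, the rounds spent waiting between hops fit within the same budget.

### C. Differential Privacy over Unreliable Links

**Theorem 5:** Let $\alpha_f=\alpha/(1+\alpha f)$. Consider a simple network of diameter $D_G$ under the observation model of Section III-C, in either time model. Every $(\epsilon,\delta)$-differentially private protocol satisfies

$$\delta\ge\alpha_f-e^\epsilon\min\Big\{(1-\alpha_f)^{D_G},\ \frac{1-\alpha_f}{n-1}\Big\}. \tag{13}$$

Every protocol with $c$-prediction uncertainty satisfies $c\le(1-\alpha_f)/\alpha_f$. In the complete network, a protocol in which callers learn whether their calls succeed is $(0,\alpha_f+\frac3{n-1})$-differentially private.

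**Proof:** Cut the sequence of calls after each success. Given the past, a segment contains no reported call with probability

$$\sum_{g\ge1}pf^{g-1}(1-\alpha p)^g=\frac{1-\alpha p}{1+\alpha f}=1-\alpha_f .$$

We apply the argument of [2] to segments instead of single calls. Let $S_i$ be the event that the first report names $i$. Only the source calls in the first segment, so $\Pr_i(S_i)\ge\alpha_f$. If the source $j$ is at distance $D_G$ from $i$, then at least $D_G$ segments precede the first call of $i$. Hence $\Pr_j(S_i)\le(1-\alpha_f)^{D_G}$.

Also, $\sum_j\sum_{i\ne j}\Pr_j(S_i)\le n(1-\alpha_f)$. So some $i$ has $\sum_{j\ne i}\Pr_j(S_i)\le1-\alpha_f$. These facts give (13) and the bound on $c$.

In the complete network, use the private gossip of [1] with retries. A single token holder calls until it succeeds and then passes the token to the recipient. The protocol stops when all nodes are informed.

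Couple the runs from $i$ and $j$ with the same failures and report decisions. Their first recipients can be made equal with probability $1-\frac1{n-1}$, after which the tokens move together. The runs then stop together unless $i$ or $j$ is the last node covered by the walk from the first recipient. By symmetry, this has probability at most $\frac2{n-1}$. Outside these events, the views agree whenever the first segment is unreported. ∎

**Remark 3:** For fixed $\epsilon$ and $n\to\infty$, the best tolerance over all simple networks and protocols tends to $\alpha/(1+\alpha f)>\alpha/2$. Noise hides each attempt, but it forces the source to make more attempts. For $\alpha=0.5$ and $f=0.9$, the bound of [2] tends to $0.05$, while the optimum is about $0.345$. At the same noise level, every mean delivery time of synchronous standard gossip grows by a factor of at least $4.15$.

## V. CONCLUSIONS AND FUTURE WORKS

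Link failures multiply the mean node-to-node delivery time of synchronous gossip by a factor between $1/(e(1-f))$ and $1/(1-f)$, and neither constant can be improved. The same range holds asymptotically for the full spreading time when $\mathbb ET_0\gg\ln n$. When reports are independent of deliveries, this unbounded cost improves the optimal tolerance in large networks by less than a factor of 2.

Two questions remain open. The first is the exact value of $\sigma(f)$ for $0<f<f_0$. The second is the best lower constant for the full spreading time in simple networks with $\eta\to0$, which lies between $1/e$ and $0.52$.

## REFERENCES

[1] A. Bellet, R. Guerraoui, and H. Hendrikx, "Who started this rumor? Quantifying the natural differential privacy guarantees of gossip protocols," arXiv:1902.07138, 2019.

[2] Y. Huang and H. Dai, "Quantifying differential privacy of gossip protocols in general networks," preprint, 2019.

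[3] R. Jin, Y. Huang, and H. Dai, "On the privacy guarantees of gossip protocols in general networks," arXiv:1905.07598.

[4] R. Guerraoui, A.-M. Kermarrec, A. Kucherenko, R. Pinot, and S. Voitovych, "On the inherent anonymity of gossiping," in *Proc. DISC*, 2023.

[5] B. Doerr and A. Kostrygin, "Randomized rumor spreading revisited (long version)," arXiv:2303.11150, 2023.

[6] R. Daknama, K. Panagiotou, and S. Reisser, "Robustness of randomized rumour spreading," arXiv:1902.07618, 2019.

[7] R. Elsässer and T. Sauerwald, "On the runtime and robustness of randomized broadcasting," *Theoretical Computer Science*, vol. 410, 2009.

[8] T. Sauerwald, "On mixing and edge expansion properties in randomized broadcasting," *Algorithmica*, vol. 56, 2010.

[9] O. Angel, A. Mehrabian, and Y. Peres, "The string of diamonds is nearly tight for rumour spreading," arXiv:1704.00874, 2017.

[10] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*. Cambridge University Press, 1934.

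[11] R. Rado, "An inequality," *Journal of the London Mathematical Society*, vol. 27, 1952.

[12] J. D. Biggins, "The first- and last-birth problems for a multitype age-dependent branching process," *Advances in Applied Probability*, vol. 8, 1976.

[13] L. Devroye, "Branching processes in the analysis of the heights of trees," *Acta Informatica*, vol. 24, 1987.
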